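# Lower Bounds for Dempster's Rule on Paths and Disjunctions of Paths in a Complete Directed Acyclic Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*For evidence ordered in a complete directed acyclic graph, Bergsten and Schubert compute the support for one completely specified path in time $O(|\Theta|\log|\Theta|)$, against $|\Theta|^{O(\log|\Theta|)}$ for the classic algorithm. We determine how far this gain extends in two classes of division-free symbolic computation. Cancellation-free circuits include their formula for the unnormalized support. Tree-structured circuits may subtract, but combine the evidences along a fixed tree. In both classes, the worst-case cost of the unnormalized support for a disjunction of $k$ incompletely specified paths is a power of $|\Theta|$ whose exponent is of order $\min\{2^k/\sqrt k,\ \log|\Theta|\}$. Thus about $\log\log|\Theta|$ disjuncts make the classic algorithm optimal in these classes, up to a constant factor in the exponent. For one completely specified path, cancellation-free circuits need size $\Omega(|\Theta|/\log^{3/2}|\Theta|)$ in the worst case, so the Bergsten–Schubert bound is optimal among them up to logarithmic factors. These lower bounds use no complexity assumption. They hold even for circuits that are only correct within a finite factor, provided one factor serves for all masses. For unrestricted algorithms we give a conditional lower bound.*

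## 1. INTRODUCTION

Exact reasoning in Dempster-Shafer theory is expensive, and its practical use depends on finding bodies of evidence whose structure can be exploited. Bergsten and Schubert [1] found one in the tracking of an object from $n$ uncertain observations. Their frame $\Theta$ consists of the $2^n$ paths through a complete directed acyclic graph. They replaced step-by-step combination, which costs $2^{O(n^2)}$, by a formula that gives the support for one path at a cost of $O(n2^n)$. They closed by noting that single paths may all have low support, so that coarser propositions, the incompletely specified paths, are also of interest.

In this paper we ask how much further such formulas can go. We consider division-free circuits that are either *cancellation-free* or *tree-structured* (Section 3.2). Put

$$W_k=\binom{k}{\lfloor k/2\rfloor},$$

which is of order $2^k/\sqrt k$. We obtain three main results.

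**1.** In either class, the worst-case size needed for the unnormalized support of a disjunction of $k$ incompletely specified paths is $|\Theta|$ raised to a power of order $\min\{W_k,n\}$. The size is therefore doubly exponential in $k$ until it reaches the order of the classic algorithm's exponent, at $k=\log_2 n+\frac12\log_2\log_2 n+O(1)$. The hard proposition says that the object did not leave by the strait through which it entered.

**2.** For every completely specified path that omits $d\ge2$ vertices between its ends, a cancellation-free circuit for the unnormalized support has size $\Omega(2^d/d^{3/2})$. With $d=n-2$, this is within a factor $O(n^{5/2})$ of the bound in [1].

**3.** Suppose that any algorithm, restricted or not, finds the exact support for $2\log_2 n$ disjuncts in time polynomial in $|\Theta|$ and the input length. Then the independent sets of a bipartite graph of size $r$ can be counted in randomized time $2^{O(\sqrt{r\log r})}$.

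We recall the theory (Section 2), define the problem and the computations covered (Section 3), and review previous work (Section 4). We then derive the upper bound (Section 5) and the lower bounds (Section 6). Section 7 collects the results and treats unrestricted algorithms.

## 2. DEMPSTER-SHAFER THEORY

A simple support function [2] assigns a mass $\xi$ to one subset of the frame $\Theta$, its focus, and the mass $1-\xi$ to $\Theta$. Dempster's rule for such evidences has a probabilistic description. Make each evidence *active*, independently, with probability equal to its mass. Let $\Gamma$ be the intersection of the foci of the active evidences, with $\Gamma=\Theta$ if none is active. The unnormalized support and plausibility of $A\subseteq\Theta$ are

$$\mathrm{Spt}^*(A)=\Pr[\varnothing\ne\Gamma\subseteq A],\qquad \mathrm{Pls}^*(A)=\Pr[\Gamma\cap A\ne\varnothing].$$

The conflict is $\kappa=\Pr[\Gamma=\varnothing]$. Division by $1-\kappa$ gives the normalized values $\mathrm{Spt}(A)$ and $\mathrm{Pls}(A)$.

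## 3. DISCUSSION OF THE PROBLEM

### 3.1. Paths and disjunctions of paths

The vertices are $[n]=\{1,\dots,n\}$, with an edge $u\to v$ whenever $u<v$. A *completely specified path* is a subset $S\subseteq[n]$, traversed in increasing order. The frame consists of all these subsets.

The evidence at vertex $v$ has mass $p_v$ and says that $v\in S$. When it is active, $v$ is *required*. The evidence at edge $u\to v$ has mass $q_{uv}$ and says that $u$ and $v$ are not consecutive members of $S$. When it is active the edge is *blocked*, and otherwise it is *open*. Hence $\Gamma$ is the set of *admissible* paths: those that contain every required vertex and use only open edges.

An *incompletely specified path* is a set

$$\{S: I\subseteq S,\ S\cap J=\varnothing\}$$

with $I,J\subseteq[n]$ disjoint. A *$k$-disjunction* is a union of $k$ incompletely specified paths, not necessarily distinct.

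### 3.2. Computations covered by the lower bounds

The formulas of [1] are meant for symbolic precalculation: the proposition is fixed, and the masses are supplied later. We model this by a *circuit*. Its input gates are real constants and the values $\xi$ and $1-\xi$ for each mass $\xi$. Every other gate is the sum or product of two earlier gates. The *size* is the total number of gates.

A circuit is **cancellation-free** if its constants are nonnegative. It may reuse intermediate results and multiply an evidence with itself. The formula for unnormalized support in [1, Section 6.2.3] is of this kind once we write

$$1-q_1\cdots q_r=\sum_{i=1}^r q_1\cdots q_{i-1}(1-q_i).$$

The evidences *of a gate* are those whose inputs occur in its subcircuit. A circuit is **tree-structured** if there is a rooted binary tree, with the evidences as leaves, such that each product gate satisfies one of two conditions:

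- one factor has no evidences; or
- some tree node has all evidences of one factor below one child, and all evidences of the other factor below the other child.

Negative constants are allowed here. This class covers step-by-step combination and local computation in a fixed join tree, with arbitrary linear transformations of the intermediate tables, such as Möbius transforms.

A circuit $C$ **approximates** $f$ if there is a finite $\lambda\ge1$ such that $f/\lambda\le C\le\lambda f$ for all masses in $[0,1]$. The factor $\lambda$ may depend on $n$ and on $C$. Fixing some masses at 0 or 1 preserves approximation and membership in either class.

All our hard instances have $\kappa=0$, so their difficulty does not come from normalization.

## 4. PREVIOUS WORK

### 4.1. Hardness of combination and of reliability

Orponen [3] proved that Dempster's rule is #P-complete. The support for a path is closely related to the probability that a source is cut off from a sink in an acyclic network. Provan and Ball [4] showed that this is #P-hard to compute. Feng and Guo [5] showed that approximating it is at least as hard as approximately counting bipartite independent sets.

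Unconditional results are known for restricted circuits. Mengel and Vinall-Smeeth [6] recently proved a bound of $2^{\Omega(n)}$ for deterministic decomposable circuits that express connectivity in acyclic graphs. Amarilli et al. [7] give decomposable-circuit lower bounds for queries on probabilistic graphs. Ďuriš et al. [8] proved a bound of $2^{\Omega(n^2)}$ for nondeterministic read-once branching programs that test triangle-freeness. That result is the closest in spirit to our example at its largest $k$.

### 4.2. Comparison with our method

We use several known ideas.

- Exchanging parts of derivations in monotone circuits goes back to Schnorr [9] and to Jerrum and Snir [10].
- Charging a monomial to a gate that determines it follows Gashkov and Sergeev [11].
- The passage to lowest-order terms is the usual connection with $(\min,+)$ circuits; see Jukna [12].
- Matchings in expanders were used for circuit lower bounds by Bova et al. [13]. Korhonen [14] has related bounds for independent sets.
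- Tree structure is the structured decomposability of [15], and our rank argument is in the manner of Nisan [16].
- Expressing inequality of indices by an antichain is due to de Caen, Gregory and Pullman [17].

Two further steps are needed here. To obtain the exact base 2 for one path, we must deal with the fact that the cuts of two vertex sets together contain the cuts of their union and intersection. This defeats Schnorr's criterion, and we get around it by fixing cardinalities. To obtain the exponent for disjunctions, we place a product of two expanders, with up to order $n^2$ vertices, on the *edges* of an $n$-vertex graph. We know of no earlier result that gives either the base or the dependence on $k$.

## 5. DEMPSTER'S RULE - THE UPPER BOUND

### 5.1. Explaining the algorithm

Suppose that we read the evidences in a fixed order and remember one of at most $R$ states after each. The probability of a new state is a sum of terms, each the probability of an old state times $\xi$ or $1-\xi$. The probability of ending in an accepting state therefore has a circuit of size $O(n^2R)$ that is both cancellation-free and tree-structured. Remembering everything gives size $O(2^{n(n+1)/2})$, as in the classic algorithm.

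For a disjunction, it is enough to remember which combinations of disjuncts can be violated by a partial path ending at each vertex.

### 5.2. The algorithm for support

Let $A$ be the $k$-disjunction given by $(I_1,J_1),\dots,(I_k,J_k)$. For $S\subseteq[v]$ put

$$K_v(S)=\{j: I_j\cap[v]\not\subseteq S\ \text{ or }\ J_j\cap S\ne\varnothing\}.$$

Then $S\in A$ if and only if $K_n(S)\ne[k]$.

For $0\le u\le v$, consider the paths $S\subseteq[v]$ that are admissible for the evidence within $[v]$ and have $\max S=u$, where $\max\varnothing=0$. Let $\mathcal D_u^v$ be the family of all subsets of their sets $K_v(S)$. Initially $\mathcal D_0^0=\{\varnothing\}$.

Write $\mathcal D*K$ for the family of all subsets of the sets $D\cup K$ with $D\in\mathcal D$. A path either visits $v$ or omits it, so

$$\mathcal D_v^v=\Big(\mathcal D_0^{v-1}\cup\bigcup_{u\to v\text{ open}}\mathcal D_u^{v-1}\Big)*\{j:v\in J_j\},$$

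and for $u<v$,

$$\mathcal D_u^v=\begin{cases}\varnothing,& v\text{ required},\\ \mathcal D_u^{v-1}*\{j:v\in I_j\},&\text{otherwise}.\end{cases}$$

For each $v$ in turn, read the edges into $v$ while keeping a running union, and then read the evidence at $v$. At the end, $\varnothing\ne\Gamma\subseteq A$ holds exactly when $\bigcup_u\mathcal D_u^n$ is nonempty and does not contain $[k]$.

A state consists of at most $n+1$ downward closed families of subsets of $[k]$. By Hansel's theorem [18], there are at most $3^{W_k}$ such families. This proves the following.

**Theorem 1.** *For every $k$-disjunction $A$, the value $\mathrm{Spt}^*(A)$ is computed exactly by a circuit that is both cancellation-free and tree-structured and has size*

$$O\big(\min\{n^2\,3^{(n+1)W_k},\ 2^{n(n+1)/2}\}\big).$$

## 6. DEMPSTER'S RULE - THE LOWER BOUNDS

Both lower bounds fix some masses at 0 or 1, so that the support becomes the probability that one of many cuts is blocked. We first study such probabilities in general.

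### 6.1. Cut systems

A *cut system* is a loopless multigraph $H=(V,E)$ in which each edge $e$, with its ends ordered as $(u,v)$, carries a function $\phi_e:\{0,1\}^2\to\{0,1\}$ satisfying

$$\phi_e(0,0)+\phi_e(1,1)<\phi_e(0,1)+\phi_e(1,0).\tag{1}$$

It has variables $x_v,y_v$ for $v\in V$ and $z_e$ for $e\in E$. For $Z\subseteq V$ define

$$D(Z)=\{x_v:v\notin Z\}\cup\{y_v:v\in Z\}\cup\{z_e:\phi_e(1_Z(u),1_Z(v))=1\},$$

and let $m_Z$ be the product of the variables in $D(Z)$. Block each variable independently, with probability equal to its value. Let $f_H$ be the probability that, for some $Z$, all of $D(Z)$ is blocked.

Throughout this subsection, $C$ is a cancellation-free circuit that approximates $f_H$.

6.1.1. THE MONOMIALS OF THE CIRCUIT. Replace every input $1-\xi$ of $C$ by the constant 1. The resulting circuit computes a polynomial $P$ with nonnegative coefficients. When all variables lie in $[0,\frac12]$, we have $2^{-\delta}P\le C\le P$, where $\delta$ is the formal degree of $C$. Also

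$$\max_Z m_Z\le f_H\le 2^{|V|}\max_Z m_Z.$$

Give each variable $\xi$ a weight $\omega(\xi)>0$, substitute $\xi=\varepsilon^{\omega(\xi)}$, and let $\varepsilon\to0$. Comparing orders of magnitude gives

$$\min_{\alpha\text{ a monomial of }P}\omega(\alpha)=\min_Z\omega(m_Z),\tag{2}$$

where the weight of a monomial is the sum of the weights of its factors. By continuity, (2) holds for all nonnegative weights.

Given a monomial of $P$, put weight 0 on its variables and 1 on the others. By (2), some $D(Z)$ lies among its variables.

Given $Z$, put weight 1 on $D(Z)$ and $|D(Z)|+1$ elsewhere. By (2), some monomial of $P$ uses only variables from $D(Z)$ and has degree at most $|D(Z)|$. This monomial contains some $D(Z')$, and the $x$- and $y$-variables force $Z'=Z$. We have shown:

**Lemma 1.** *Every monomial of $P$ is divisible by some $m_Z$, and every $m_Z$ is a monomial of $P$.*

6.1.2. EXCHANGING PARTS OF DERIVATIONS. A *derivation* is a tree obtained by unfolding the circuit for $P$ from its output. It keeps one input of each sum and both inputs of each product, and its leaves are variables or positive constants. Since nothing cancels, the monomials of $P$ are exactly the products of the variables in derivations.

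For each $Z$, fix a derivation $T_Z$ of $m_Z$. The *scope* of a node of $T_Z$ is the set of $v$ for which $x_v$ or $y_v$ occurs below that node. The root has scope $V$, and a leaf has at most one vertex in its scope. The scope of any other node is the disjoint union of the scopes of its children.

Suppose that a gate $g$ occurs in $T_Z$ with scope $U$ and in $T_{Z'}$ with scope $U'$. Write $m_Z=\alpha\beta$ and $m_{Z'}=\alpha'\beta'$, where $\alpha$ and $\alpha'$ are the parts below these occurrences. Exchanging the two subtrees shows that $\alpha\beta'$ and $\alpha'\beta$ are monomials of $P$. By Lemma 1, each contains $x_v$ or $y_v$ for every $v$. This gives $U'\subseteq U$ and $U\subseteq U'$, so $U=U'$.

Consequently, each of the two new monomials contains exactly one of $x_v,y_v$ for every $v$. By Lemma 1, they are divisible by $m_{Z_1}$ and $m_{Z_2}$ respectively, where

$$Z_1=(Z\cap U)\cup(Z'\setminus U),\qquad Z_2=(Z'\cap U)\cup(Z\setminus U).$$

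Thus $m_{Z_1}m_{Z_2}$ divides $m_Zm_{Z'}$.

Suppose that an edge $e$ has both ends in $Z\setminus Z'$ and exactly one end in $U$. Comparing exponents of $z_e$ gives $\phi_e(0,1)+\phi_e(1,0)\le\phi_e(1,1)+\phi_e(0,0)$, contrary to (1). We have shown:

**Lemma 2.** *All occurrences of a gate $g$ in the trees $T_Z$ have the same scope $U_g$. If $g$ occurs in both $T_Z$ and $T_{Z'}$, then no edge between $U_g$ and $V\setminus U_g$ has both ends in $Z\setminus Z'$.*

### 6.2. A completely specified path

6.2.1. EXPLAINING THE BOUND. Let $S$ have first vertex $s$ and last vertex $t$. Let $V$ be the set of vertices between them that $S$ omits, and assume $d=|V|\ge2$.

Put $p_s=p_t=1$ and all other vertex masses equal to 0. Give mass 0 to the edges of $S$. Keep as variables

$$x_v=q_{sv},\qquad y_v=q_{vt},\qquad z_{uv}=q_{uv}\qquad(u,v\in V,\ u<v),$$

and give mass 1 to all other edges.

The path $S$ is always admissible. It is the only admissible path exactly when no open path leads from $s$ through $V$ to $t$. Let $H$ be the complete graph on $V$, with $\phi_{uv}(a,b)=a(1-b)$ for $u<v$. A blocked $D(Z)$ excludes such an open path. Conversely, if there is no such path, then $D(Z)$ is blocked for the set $Z\subseteq V$ reachable from $s$. Hence $\mathrm{Spt}^*(\{S\})=f_H$.

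Since $H$ is complete, Lemma 2 has the following consequence:

$$\text{if }g\text{ occurs in }T_Z\text{ and }T_{Z'},\text{ then }Z\setminus Z'\text{ lies inside }U_g\text{ or is disjoint from }U_g.\tag{3}$$

We shall find in each derivation a gate that, together with a few cardinalities, determines $Z$.

6.2.2. A DETAILED ANALYSIS. Consider only sets $Z$ of size $\lfloor d/2\rfloor$. If $g$ occurs in $T_Z$, the *class of $Z$ at $g$* consists of the sets $Z'$ of this size such that $g$ occurs in $T_{Z'}$ and $|Z'\cap U_g|=|Z\cap U_g|$.

Take two members $Z,Z'$ of a class. By (3), $Z\subseteq Z'$ holds on one of the two sides $U_g$ and $V\setminus U_g$. The cardinalities on that side are equal, so the two sets agree there.

It follows that either all members agree on $U_g$, or all members agree outside $U_g$. Indeed, two members that differ on $U_g$ agree outside it. Any third member differs on $U_g$ from one of those two, and so also agrees with them outside it.

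Call a node of $T_Z$ *settled* if all members of the class of $Z$ at that gate agree on its scope. Leaves are settled, because a subset of a set with at most one element is determined by its size. The root is not settled, because its class contains all $\binom d{\lfloor d/2\rfloor}\ge2$ sets. Choose an unsettled node whose children are all settled, and *charge* $Z$ to its gate $g$.

Two sets charged to $g$ are equal if they use the same children of $g$ and have the same cardinality in the scope of each child. They agree in those scopes because the children are settled, and outside $U_g$ because the node at $g$ is not.

A sum gate therefore receives at most $2(d+1)$ charges.

For a product gate, the scopes of its two children and the set $V\setminus U_g$ partition $V$ into three parts. Let $Z$ and $Z'$ be charged to it. Applying (3) to both children shows that $Z\setminus Z'$ lies within one part, and so does $Z'\setminus Z$. Thus $Z$ and $Z'$ agree on some part.

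Now fix one charged set. Every charged set shares one of its three cardinalities with the fixed set, and the three cardinalities have a fixed sum. There are at most $3(d+1)$ such triples, and each belongs to at most one charged set.

6.2.3. THE BOUND FOR ONE PATH. Every set is charged, and no gate receives more than $3(d+1)$ charges. We obtain:

**Theorem 2.** *Let $S$ omit $d\ge2$ vertices between its first and last vertex. Every cancellation-free circuit that approximates $\mathrm{Spt}^*(\{S\})$ has size at least*

$$\frac{1}{3(d+1)}\binom d{\lfloor d/2\rfloor}=\Omega\big(2^d/d^{3/2}\big).$$

*For $S=\{1,n\}$ this is $\Omega(|\Theta|/\log^{3/2}|\Theta|)$.*

The argument uses only (2). It therefore gives the same bound for constant-free $(\min,+)$ circuits that compute the minimum $s$–$t$ cut of a complete acyclic network with $d$ inner vertices and nonnegative capacities.

### 6.3. A disjunction of incompletely specified paths

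6.3.1. EXPLAINING THE EXAMPLE. Suppose that an area has $w\le W_k$ straits. Vertex $a_i$ is an observation of the object entering through strait $i$, and $a_i'$ is an observation of it leaving through that strait.

Choose distinct sets $Q_1,\dots,Q_w\subseteq[k]$, each of size $\lfloor k/2\rfloor$. For $j\in[k]$, let $A_j$ be the incompletely specified path with

$$I_j=\varnothing,\qquad J_j=\{a_i:j\in Q_i\}\cup\{a_i':j\notin Q_i\},$$

and put $A=A_1\cup\dots\cup A_k$.

A path whose only entrance is $a_i$ and whose only exit is $a'_{i'}$ belongs to $A_j$ exactly when $j\in Q_{i'}\setminus Q_i$. It therefore belongs to $A$ exactly when $i\ne i'$. For instance, ten disjuncts express this proposition for 252 straits.

We now put $\ell$ stations between the entrances and exits. The $w\ell$ edges from entrances to stations will act as the vertices of an expander.

6.3.2. THE CONSTRUCTION. Let $n\ge48$. Let $\ell$ be the largest square not exceeding $n/12$, and let $w$ be the largest square not exceeding $\min\{W_k,n/12\}$. Then $N=w\ell$ satisfies $N\ge4$ and

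$$N\ge n\min\{W_k,n\}/48^2.\tag{4}$$

We use the Gabber–Galil expanders [19, Theorem 8.2]. For every square order there is an explicit 8-regular multigraph whose adjacency eigenvalues, apart from the first, are at most $5\sqrt2$. Let $X$ and $Y$ be these graphs of orders $w$ and $\ell$, with loops deleted and with $V(X)=[w]$.

Let $H$ be their Cartesian product. Its vertices are the pairs $(i,b)$. Its edges are $\{i\}\times h$ for $h\in E(Y)$ and $h\times\{b\}$ for $h\in E(X)$. It has $N$ vertices and maximum degree at most 16.

The Laplacian eigenvalues of $H$ are the pairwise sums of those of $X$ and $Y$. All but the first are therefore at least $8-5\sqrt2>0.9$. Hence every $U\subseteq V(H)$ has at least

$$0.9\,|U|(N-|U|)/N\tag{5}$$

edges to its complement.

Call $U$ *balanced* if $N/3\le|U|\le2N/3$. Then (5) is at least $N/5$. The crossing edges form a bipartite multigraph of maximum degree at most 16. By König's edge-colouring theorem,

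$$\text{every balanced }U\text{ is joined to its complement by a matching of size at least }N/80.\tag{6}$$

The acyclic graph has the following vertices, in order:

1. a source $s$;
2. the entrances $a_i$;
3. the stations $b\in V(Y)$;
4. a relay $c_h$ for every edge $h$ of $X$ or $Y$;
5. the exits $a_i'$;
6. a sink $t$.

There are at most $2+6w+5\ell\le n$ of these. Any remaining vertices are unused.

Put $p_s=p_t=1$ and all other vertex masses equal to 0. The edge masses are given in Figure 1. Every edge not listed has mass 1.

| Edge | Range | Mass |
|---|---|---|
| $s\to t$, $\ s\to a_i$, $\ a_i'\to t$ | all $i$ | $0$ |
| $a_i\to b$ | all $i,b$ | $x_{(i,b)}$ |
| $b\to a_i'$ | all $i,b$ | $y_{(i,b)}$ |
| $b\to c_h$ | $h\in E(Y)$, $b\in h$ | $0$ |
| $c_h\to a_i'$ | $h\in E(Y)$, all $i$ | $z_{\{i\}\times h}$ |
| $b\to c_h$ | $h\in E(X)$, all $b$ | $z_{h\times\{b\}}$ |
| $c_h\to a_i'$ | $h\in E(X)$, $i\in h$ | $0$ |

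**Figure 1.** The evidence on the edges.

The path $\{s,t\}$ is always admissible and belongs to $A$. Every other admissible path has exactly one entrance, one station and one exit. So $\mathrm{Spt}^*(A)$ is the probability that no open path enters and leaves by the same strait.

Consider such a path through $a_i$ and $b$, and write $v=(i,b)$. It uses $x_v$ and exactly one other variable edge. That edge is either $y_v$, or $z_e$ for an edge $e$ of $H$ at $v$. Each of these possibilities occurs.

Give every edge of $H$ the function $\phi_e=\mathrm{OR}$, which satisfies (1). If no such path is open, then $D(Z)$ is blocked for $Z=\{v:x_v\text{ is open}\}$. Conversely, if some $D(Z)$ is blocked, every $v$ with $x_v$ open lies in $Z$, so no such path is open. Conditioning on the set of open $x$-variables gives

$$\mathrm{Spt}^*(A)=f_H=\sum_{Z\subseteq V(H)}\ \prod_{v\in Z}(1-x_v)y_v\prod_{v\notin Z}x_v\prod_{e\cap Z\ne\varnothing}z_e.\tag{7}$$

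6.3.3. CANCELLATION-FREE CIRCUITS. In each derivation $T_Z$, descend from the root, always to a child of largest scope. The first node whose scope has size at most $2N/3$ has a balanced scope. Assign $Z$ to its gate.

Fix such a gate, and let $M$ be a matching from (6) for its scope. By Lemma 2, for each $e\in M$ the sets assigned to this gate cannot include both a set containing the two ends of $e$ and a set containing neither. At most three of the four patterns on $e$ occur. The gate therefore receives at most $(3/4)^{|M|}2^N$ sets.

There are $2^N$ sets in all, so the circuit has size at least $(4/3)^{N/80}$.

6.3.4. TREE-STRUCTURED CIRCUITS. Descend in the tree of evidences, always to a child with the most $x$-variables below it. We reach a node whose set $L$ of evidences makes $U=\{v:x_v\in L\}$ balanced.

Let $\mathcal V$ be the real span of the constant 1 and of all gates whose evidences lie in $L$. We claim that every gate is a sum of terms $\psi\chi$, where $\psi\in\mathcal V$ and $\chi$ is a polynomial in the masses outside $L$.

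The claim is clear for inputs and is preserved by sums. For a product with a constant factor it is immediate. For any other product, consider the tree node that separates its factors. If that node lies in the chosen subtree, all evidences of the product lie in $L$. Otherwise one factor has no evidence in $L$. The claim follows in both cases.

Thus any matrix of output values, with rows indexed by assignments to $L$ and columns by assignments to its complement, has rank at most $\dim\mathcal V$. The output depends on a variable outside $L$, so it is not one of the spanning gates. Hence $\dim\mathcal V$ is at most the size of the circuit.

Take a matching $M$ from (6) for $U$. Each $e\in M$ has an end $v(e)$ such that exactly one of $x_{v(e)}$ and $z_e$ lies in $L$. Let these $2|M|$ variables range over $\{0,1\}$, and set all other variables to 1. Since $M$ is a matching, $f_H$ is nonzero exactly when no $e\in M$ has $x_{v(e)}=z_e=0$.

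Index a row by the set $R\subseteq M$ of edges whose variable in $L$ is 0. Index a column by the set $R'\subseteq M$ of edges whose variable outside $L$ is 1. The entry is nonzero exactly when $R\subseteq R'$.

An approximating circuit has the same zeros as $f_H$. In any order extending inclusion, its matrix is therefore triangular with nonzero diagonal. The rank is $2^{|M|}$, so the size is at least $2^{N/80}$.

6.3.5. THE BOUND FOR DISJUNCTIONS. Combining the two cases with (4) gives the main result.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $n\ge48$ and $k\ge1$ there is an explicit $k$-disjunction $A$ such that every cancellation-free circuit, and every tree-structured circuit, that approximates $\mathrm{Spt}^*(A)$ has size at least*

$$|\Theta|^{\,c\min\{W_k,\,n\}}.$$

By Theorem 1, this exponent is optimal up to a constant factor, uniformly in $n$ and $k$.

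### 6.4. Plausibility

Plausibility asks only whether some admissible path satisfies some disjunct, and this requires much less memory.

In Section 5.2, replace $\mathcal D_u^v$ by the set of indices $j$ such that $j\notin K_v(S)$ for at least one of the paths considered. The same recursions apply, with $*K$ replaced by removal of $K$ and with initial value $[k]$. We accept when the final union is nonempty. There are at most $2^{k(n+1)}$ states.

For a lower bound, use the graph of Section 6.3.2 with $w$ the largest square not exceeding $\min\{k,n/12\}$. Let $A'$ be the union over $i\le w$ of the propositions that the path visits both $a_i$ and $a_i'$. Then $\mathrm{Pls}^*(A')=1-f_H$. Four extra gates turn an exact tree-structured circuit for this value into one for $f_H$, to which Section 6.3.4 applies. Hence:

**Theorem 4.** *For sufficiently large $n$ and all $k\ge1$, the worst-case size of an exact tree-structured circuit for the unnormalized plausibility of a $k$-disjunction lies between $|\Theta|^{\Omega(\min\{k,n\})}$ and $|\Theta|^{O(\min\{k,n\})}$.*

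## 7. COMPLEXITY

### 7.1. Symbolic precalculation

Figure 2 collects the worst-case sizes for the unnormalized quantities. We have not optimized the constant in Theorem 3, and that theorem should be read asymptotically.

| Quantity | Circuits | Lower bound | Upper bound |
|---|---|---|---|
| Support, one completely specified path | cancellation-free | $\Omega(2^n/n^{3/2})$ | $O(n2^n)$, from [1] |
| Support, $k$-disjunction | either class | $2^{\Omega(n\min\{2^k/\sqrt k,\,n\})}$ | $2^{O(n\min\{2^k/\sqrt k,\,n\})}$ |
| Plausibility, $k$-disjunction | tree-structured, exact | $2^{\Omega(n\min\{k,n\})}$ | $2^{O(n\min\{k,n\})}$ |

**Figure 2.** Circuit size for a frame of size $2^n$.

### 7.2. Unrestricted algorithms

The example also gives evidence against algorithms outside the two classes. We use a theorem of Chuzhoy and Nimavat [20, Theorem 1.1]. For any fixed degree bound and fixed positive edge expansion, there is a $\gamma>0$ such that an $N$-vertex expander contains, as a minor, every graph with at most $\gamma N/\log N$ vertices and edges in total. The minor can be found with high probability in polynomial time. By (5) and the degree bound, this applies to the simple graph underlying $H$.

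Let $B$ be a bipartite graph with $r$ vertices and edges in total. Take $k=\lfloor2\log_2 n\rfloor$. For large $n$ we have $W_k\ge n$, so $N$ is of order $n^2$. We may therefore choose $n=O(\sqrt{r\log r})$ and find $B$ as a minor of $H$. This gives disjoint connected sets $V_u\subseteq V(H)$, one for each vertex $u$ of $B$, with an edge of $H$ between $V_u$ and $V_{u'}$ for every edge $uu'$ of $B$. Let $\rho$ be the number of vertices of $H$ in none of these sets.

Put arcs in both directions on every edge inside a set $V_u$. For each edge $uu'$ of $B$, with $u$ on the left side, put one arc on an edge from $V_u$ to $V_{u'}$. Call $Z\subseteq V(H)$ *closed* if no arc leaves it.

A closed set contains each $V_u$ wholly or not at all. The left vertices whose sets it contains, together with the right vertices whose sets it omits, form an independent set of $B$. Every independent set arises in this way from exactly $2^\rho$ closed sets.

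Let $\sigma(e)$ be the number of arcs on $e$, and let $\tau(v)$ be the number of arcs with head $v$. With $\varepsilon=2^{-N-1}$, choose

$$y_v=1,\qquad z_e=\varepsilon^{\sigma(e)},\qquad x_v=\frac{\varepsilon^{\tau(v)}}{1+\varepsilon^{\tau(v)}}.$$

These masses have $O(N)$ bits. The arcs that meet $Z$ but do not have their head in $Z$ are exactly those leaving $Z$. Since $\kappa=0$, equation (7) gives

$$\frac{\mathrm{Spt}(A)}{\prod_vx_v}=\sum_Z\varepsilon^{\,\text{number of arcs leaving }Z}.$$

Each closed set contributes 1, and all other sets together contribute at most $\frac12$. The integer part of this sum is therefore $2^\rho$ times the number of independent sets of $B$. We have proved:

**Theorem 5.** *Suppose that $\mathrm{Spt}(A)$ can be computed exactly, for rational masses and disjunctions $A$ of at most $2\log_2 n$ incompletely specified paths, in time polynomial in $|\Theta|$ and the input length. Then the independent sets of a bipartite graph with $r$ vertices and edges in total can be counted in randomized time $2^{O(\sqrt{r\log r})}$.*

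The best general bound known to us for this counting problem is $2^{O(r/\sqrt{\log r})}$, from the recent subexponential algorithms for counting problems; see Gaspers [21]. Theorem 5 does not rely on the exponential time hypothesis.

## 8. CONCLUSIONS

Among cancellation-free computations, the Bergsten–Schubert bound for a completely specified path can be improved only by logarithmic factors in the size of the frame. For disjunctions of incompletely specified paths, in both circuit classes, support has cost polynomial in the frame in the worst case exactly when the number of disjuncts is bounded. A logarithmic number of disjuncts, measured in the number of vertices, already forces an exponent of the same order as that of the classic algorithm.

The unconditional bounds do not cover division, unrestricted subtraction, branching on the numerical masses, or estimates with additive error. The restriction on subtraction in Theorem 2 should be taken seriously, since fast matrix multiplication beats $2^n$ for the related problem of counting cuts [22]. For a single incompletely specified path, our results place the worst-case base of the cancellation-free cost between 2 and 3. We have not determined its exact value.

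## REFERENCES

1. Bergsten, U., and Schubert, J., Dempster's rule for evidence ordered in a complete directed acyclic graph, *Int. J. Approx. Reasoning* 9, 37–73, 1993. arXiv:cs/0305014.
2. Shafer, G., *A Mathematical Theory of Evidence*, Princeton University Press, 1976.
3. Orponen, P., Dempster's rule of combination is #P-complete, *Artif. Intell.* 44, 245–253, 1990.
4. Provan, J. S., and Ball, M. O., The complexity of counting cuts and of computing the probability that a graph is connected, *SIAM J. Comput.* 12, 777–788, 1983.
5. Feng, W., and Guo, H., An FPRAS for two terminal reliability in directed acyclic graphs, *ICALP*, 2024.
6. Mengel, S., and Vinall-Smeeth, H., New compilation lower bounds for lineages, arXiv:2612.18629.
7. Amarilli, A., van Bremen, T., Gaspard, O., and Meel, K. S., Approximating queries on probabilistic graphs, arXiv:2309.13287.
8. Ďuriš, P., Hromkovič, J., Jukna, S., Sauerhoff, M., and Schnitger, G., On multi-partition communication complexity, *Inform. Comput.* 194, 49–75, 2004.
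9. Schnorr, C. P., A lower bound on the number of additions in monotone computations, *Theoret. Comput. Sci.* 2, 305–315, 1976.
10. Jerrum, M., and Snir, M., Some exact complexity results for straight-line computations over semirings, *J. ACM* 29, 874–897, 1982.
11. Gashkov, S. B., and Sergeev, I. S., A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials, *Sb. Math.* 203, 2012.
12. Jukna, S., Lower bounds for tropical circuits and dynamic programs, arXiv:1406.3065.
13. Bova, S., Capelli, F., Mengel, S., and Slivovsky, F., A strongly exponential separation of DNNFs from CNF formulas, arXiv:1411.1995.
14. Korhonen, T., Lower bounds on dynamic programming for maximum weight independent set, *ICALP*, 2021.
15. Pipatsrisawat, K., and Darwiche, A., New compilation languages based on structured decomposability, *AAAI*, 2008.
16. Nisan, N., Lower bounds for non-commutative computation, *STOC*, 1991.
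17. de Caen, D., Gregory, D. A., and Pullman, N. J., The Boolean rank of zero-one matrices, *Proc. Third Caribbean Conf. on Combinatorics and Computing*, 1981.
18. Hansel, G., Sur le nombre des fonctions booléennes monotones de $n$ variables, *C. R. Acad. Sci. Paris* 262, 1088–1090, 1966.
19. Hoory, S., Linial, N., and Wigderson, A., Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43, 439–561, 2006.
20. Chuzhoy, J., and Nimavat, R., Large minors in expanders, arXiv:1901.09349.
21. Gaspers, S., A refutation of #ETH via Ring CSPs, and its algorithmic consequences, arXiv:2612.34699.
22. Williams, R., A new algorithm for optimal 2-constraint satisfaction and its implications, *Theoret. Comput. Sci.* 348, 357–365, 2005.
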